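Claude

*Autonomous unpublished manuscript*

AMS subject classification: 62G30, 60E15, 60F10

# LINEAR BOUNDS WITH SLOPE NEAR ONE FOR THE EMPIRICAL DISTRIBUTION FUNCTION IN THE NON-I.I.D. CASE

ABSTRACT

Let $\mathbb F_N$ be the empirical df and $\bar F_N$ the averaged df of $N$ independent rv's with continuous df's, and let $0<\beta<1$. In the i.i.d. case the bound $\mathbb F_N\le\beta^{-1}\bar F_N$ holds with probability $1-\beta$. We ask how small this probability can be when the df's differ. Its infimum is shown to equal $N!(1-\beta)^N$, the value for a stratified sample, if and only if $(2N-1)(1-\beta)\le1$. The infimum over all $N$ is positive for every $\beta$, and equals
$$\exp\{-(\kappa+o(1))/(1-\beta)\}\qquad\text{as }\beta\to1 .$$
The constant $\kappa\in(1,\infty)$ is expressed as an integral but is not evaluated. The same asymptotic formula holds for the bound $\mathbb F_N\ge\beta\bar F_N$ to the right of the smallest observation.

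KEY WORDS & PHRASES: *Empirical distribution function, linear bounds, stratified sampling, stable polynomials.*

## 1. NOTATION AND RESULTS

A *sample* is a family $X_1,\dots,X_N$ of independent random variables (rv's) with continuous distribution functions (df's). We write $X_{1:N}\le\dots\le X_{N:N}$ for its order statistics, $\mathbb F_N$ for its empirical df and $\bar F_N$ for the average of the $N$ df's. In the *stratified sample*, $X_i$ is uniform on $(i-1,i)$. For $0<\beta<1$ put

(a) $\quad a_N(\beta)=\inf P\big(\mathbb F_N(x)\le\beta^{-1}\bar F_N(x)\text{ for all }x\big),$

(b) $\quad b_N(\beta)=\inf P\big(\mathbb F_N(x)\ge\beta\bar F_N(x)\text{ for all }x\ge X_{1:N}\big),$

the infima being over all samples of size $N$. VAN ZUYLEN [8] proved that both tend to one as $\beta\to0$, uniformly in $N$. We ask what remains of the two bounds when $\beta$ is close to one. Below, $c$ and $C$ denote positive absolute constants, which may change from line to line.

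**THEOREM 1.** (i) *If $0<u_k\le\frac12$ for $k=1,\dots,N$, then every sample satisfies*
$$P\big(N\bar F_N(X_{k:N})\ge k-u_k\text{ for }k=1,\dots,N\big)\ge u_1u_2\cdots u_N ,$$
*with equality for the stratified sample.*

(ii) *We have $a_N(\beta)=N!\,(1-\beta)^N$ if and only if $(2N-1)(1-\beta)\le1$. The stratified sample attains the infimum in this range and in no other case.*

To describe larger samples we need the quantities
$$w_N(u)=\inf P\big(\mathbb F_N(x)\le\bar F_N(x)+u/N\text{ for all }x\big),\qquad u>0 .$$

**THEOREM 2.** (i) *The limit $\theta(u)=-\lim_N N^{-1}\log w_N(u)$ exists and is positive, finite and nonincreasing. It equals $\log(1/u)$ for $u\le\frac12$ and exceeds $\log(1/u)$ for $u>\frac12$. For $u\ge1$ it lies between $cu^{-2}$ and $Cu^{-2}$.*

(ii) *For all $N$ and $\beta$, both $a_N(\beta)$ and $b_N(\beta)$ are at least $e^{-C/(1-\beta)}$.*

(iii) *If $\beta\to1$ and $N(1-\beta)\to\tau\in(0,\infty]$, then*
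$$\lim\,(1-\beta)\log a_N(\beta)=\lim\,(1-\beta)\log b_N(\beta)=-\int_0^\tau\theta(u)\,du .$$

(iv) *As $\beta\to1$, both $\inf_Na_N(\beta)$ and $\inf_Nb_N(\beta)$ equal $\exp\{-(\kappa+o(1))/(1-\beta)\}$, where $\kappa=\int_0^\infty\theta(u)\,du\in(1,\infty)$.*

We have no closed form for $\theta$ beyond $\frac12$, and we prove no exact formula for $b_N(\beta)$.

In the i.i.d. case the probability in (a) is $1-\beta$, by a theorem of DANIELS [2]. The proof in [8] compares each order statistic with the i.i.d. case, using Hoeffding's result that differing df's make the counts less variable. Theorem 1 shows that for slopes near one the least variable sample is the worst.

The estimates of [8] were developed in [9] and [10]; see also [6, Chapter 25]. The best earlier bound for (a) that we know is due to BARBER & SAMWORTH [1]. In their terms the $\bar F_N(X_i)$ are compound p-values, and the bound in (a) fails when the Benjamini–Hochberg procedure at level $\beta$ makes a rejection. Their Theorems 1 and 4 give $a_N(\beta)\ge1-\min(1.93\beta,\ \beta+2\beta^2)$, which is void for $\beta\ge0.52$. They also show that $a_2(\beta)\le1-\beta-\beta^2/4$ for $\beta\le\frac23$.

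The proof of Theorem 1 removes one variable at a time from a stable polynomial. This idea comes from GURVITS' proof [4] of the van der Waerden inequality. GURVITS, KLEIN & LEAKE [5] bound single coefficients of such polynomials in terms of means, with a loss exponential in the number of variables. Here an exact result is obtained by a different substitution after each differentiation.

A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use two standard facts.

**LEMMA 1** (see [7, Section 2]). *Let $p$ be stable. Differentiating $p$, fixing a variable at a real value, or replacing the variables by nonzero linear forms with nonnegative coefficients yields a stable polynomial or zero. Moreover $\operatorname{Im}(\partial_jp/p)\le0$ when all variables lie in the upper half-plane.*

**LEMMA 2** (HARRIS' inequality, see [3]). *Events that are increasing in a family of independent real rv's satisfy $P(\bigcap A_j)\ge\prod P(A_j)$.*

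Replacing $X_i$ by $T_i=N\bar F_N(X_i)$ gives a *standard* sample, that is, one for which $S(t)=\#\{i:T_i\le t\}$ has mean $t$ for $0\le t\le N$. Define the increasing events
$$B_k(u)=\{T_{k:N}>k-u\}=\{S(k-u)\le k-1\},\qquad 1\le k\le N,$$
and put $\delta=1-\beta$. With infima over standard samples,
$$a_N(\beta)=\inf P\Big(\bigcap_{k=1}^NB_k(k\delta)\Big),\qquad w_N(u)=\inf P\Big(\bigcap_{k=1}^NB_k(u)\Big).\tag{1.1}$$
The event in (b) says that $T_{k+1:N}\le k/\beta$ for $1\le k<N$. The reflection $T_i\mapsto N-T_i$ therefore gives
$$b_N(\beta)=\inf P\Big(\bigcap_{k=1}^{N-1}B_{N-k}(k\delta/\beta)\Big).\tag{1.2}$$

## 2. PROOF OF THEOREM 1

Let $\mathcal P_n$ be the class of stable polynomials $p(z_0,\dots,z_n)$ that are homogeneous of degree $n$ and have nonnegative coefficients with sum one. Such a $p$ is the generating function of a random vector $(\xi_0,\dots,\xi_n)$ with sum $n$. Put
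$$W_k=k-(\xi_0+\dots+\xi_{k-1}),\qquad 1\le k\le n,$$
so that $W_n=\xi_n$. By Lemma 1 the polynomial $f(t)=Et^{\xi_n}$ has only real zeros. Hence
$$f(t)=\prod_{i=1}^n(1-r_i+r_it),\qquad 0\le r_i\le1 .$$
Let $f_i$ be this product with the $i$-th factor omitted.

**LEMMA 3.** *For each $k<n$ there are $c_i\in[0,1-r_i]$ such that $E\big((k-W_k)t^{\xi_n}\big)=\sum_ic_if_i(t)$.*

PROOF. We may assume that $0<r_i<1$ for all $i$. Otherwise replace each $z_j$ by $(1-\eta)z_j+\eta\bar z$, where $\bar z$ is the mean of the variables, and let $\eta\to0$ along a sequence for which the $r_i$ and $c_i$ converge.

The expectation in question is $g(t)=\sum_{j<k}\partial_jp(1,\dots,1,t)$. The real rational function $g/f$ vanishes at infinity. By Lemma 1 and continuity, its imaginary part is nonpositive in the upper half-plane. Its poles are therefore simple, with positive residues. Thus $g=\sum c_if_i$ with $c_i\ge0$, and the $c_i$ are unique if we require $c_i=c_j$ whenever $r_i=r_j$.

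The same argument for $\xi_k+\dots+\xi_{n-1}$ gives coefficients $c_i'\ge0$. Since
$$E\big((n-\xi_n)t^{\xi_n}\big)=nf(t)-tf'(t)=\sum_i(1-r_i)f_i(t),$$
uniqueness yields $c_i+c_i'=1-r_i$. ∎

Define a nondecreasing concave function $\psi$ on $[0,\infty)$ by
$$\psi(v)=v\ \ (v\le\tfrac12),\qquad \psi(v)=1-\frac1{4v}\ \ (\tfrac12\le v\le1),\qquad\psi(v)=\tfrac34\ \ (v\ge1).$$
For $0<v\le1$ we have $\psi(v)=v-(v-\frac12)_+^2/v$.

**LEMMA 4.** *Let $n\ge2$, $p\in\mathcal P_n$, $v=E\xi_n\in(0,1]$ and $0\le x\le\min(\frac12,EW_{n-1})$. Put*
$$\phi=\xi_n2^{1-\xi_n},\qquad\Phi=E\phi,\qquad H=E(\phi W_{n-1}).$$
*Then*
$$E(\phi W_k)\ge\Phi\,EW_k\qquad\text{for }k<n,\tag{2.1}$$
$$\Phi\,\psi(H/\Phi)\ge x\,\psi(v),\tag{2.2}$$
$$\Phi\,\psi(H/\Phi)\ge xv\qquad\text{if }\tfrac12\le v\le\min(\tfrac23,1-x).\tag{2.3}$$

PROOF. *Step 1: proof of (2.1).* We have $\sum r_i=v$ and
$$\Phi=f'(\tfrac12)=\sum_ir_i\prod_{j\ne i}(1-r_j/2).$$
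This symmetric function of the $r_i$ is nondecreasing in each argument on the set $\sum r_i\le1$, because
$$\frac{\partial\Phi}{\partial r_i}=f_i(\tfrac12)\Big(1-\sum_{j\ne i}\frac{r_j}{2-r_j}\Big)\ge0 .$$
Hence $\Phi_i=f_i'(\frac12)$, its value at $r_i=0$, is at most $\Phi$. Differentiating the identity of Lemma 3 at $t=\frac12$ gives
$$E\big(\phi\,(k-W_k)\big)=\sum c_i\Phi_i\le\Phi\sum c_i=\Phi\,(k-EW_k),$$
which is (2.1).

*Step 2: bounds for $\Phi$ and the $\Phi_i$.* Let $r=r_1$ be the largest of the $r_i$, and put
$$\varepsilon=v-r,\qquad\sigma=\sum_{2\le i<j}r_ir_j,\qquad\Phi_*=\min_{j\ge2}\Phi_j .$$
By symmetry and monotonicity, $\Phi_1\le\Phi_*\le v$. Further,
$$\Phi=rf_1(\tfrac12)+(1-\tfrac r2)\Phi_1,\qquad 1-\tfrac\varepsilon2\le f_1(\tfrac12)\le1-\tfrac\varepsilon2+\tfrac\sigma4,\qquad\Phi_1\ge\varepsilon(1-\tfrac\varepsilon2),\tag{2.4}$$
where the inequalities are Bonferroni's. It follows that
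$$\Phi\ge\Phi_0+r\varepsilon^2/4,\qquad\text{where }\ \Phi_0=v-r\varepsilon-\varepsilon^2/2\ge r.\tag{2.5}$$

Fix $j\ge2$, and put $\varepsilon'=\varepsilon-r_j$ and $\sigma'=\sigma-r_j\varepsilon'$, so that $\sigma'\le\varepsilon'^2/2$. Bonferroni's inequality and $1-r\ge\varepsilon$ give
$$\Phi_j\ge r+\varepsilon'(1-r)-\sigma'\ge r+r_j\varepsilon'+\varepsilon'^2-\sigma'\ge r+\sigma .\tag{2.6}$$

*Step 3: a bound for $H$.* Take the $c_i$ of Lemma 3 for $k=n-1$. Since $(n-1)\Phi=\sum(1-r_i/2)\Phi_i$, we have
$$H=\sum_i(1-r_i/2-c_i)\,\Phi_i .$$
The coefficients are nonnegative, the first is at most $1-r/2$, and their sum is $1+EW_{n-1}-v/2$. As $\Phi_1\le\Phi_*$, this implies $H\ge h(x)$, where
$$h(y)=(1-r/2)\Phi_1+(y-\varepsilon/2)\Phi_* .$$
The function $h$ is affine, and $h(0)\ge\varepsilon(1-v/2)-\varepsilon v/2\ge0$. For $y\ge v/2$, (2.4) and (2.6) give
$$h(y)\ge\Phi-(1-y)r+\sigma\,(y-\varepsilon/2-r/4)\ge\Phi-(1-y)r .$$
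If also $y\ge x$, then $h(x)\ge(x/y)h(y)$. By monotonicity and concavity of $\psi$,
$$\Phi\,\psi(H/\Phi)\ge\frac xy\,\Phi\,\psi\Big(1-\frac{(1-y)r}{\Phi}\Big)\qquad\text{for }\max(x,v/2)\le y\le1.\tag{2.7}$$

*Step 4: proof of (2.2).* For $y=\frac12$ the right side of (2.7) is $x\Theta(\Phi)$, where $\Theta(t)=2t-t^2/(2t-r)$. For $t\ge r$,
$$\Theta'(t)=2-\frac{2t(t-r)}{(2t-r)^2}\ge\frac32 .$$
By (2.5) it therefore suffices to show that
$$\Theta(\Phi_0)\ge\psi(v)-\tfrac38r\varepsilon^2 .\tag{2.8}$$
Put $\mu=1-r-v$ and $s=2\Phi_0-r=v+\varepsilon\mu>0$. Then $2v-1=\varepsilon-\mu$ and $\Theta(\Phi_0)=s-\varepsilon^2(1+\mu)^2/(4s)$. Expanding gives
$$4s\big(\Theta(\Phi_0)-v\big)=\varepsilon\big[2\mu(1-\mu)-\varepsilon(1-3\mu^2)\big]=\mu^2(1-2\varepsilon+3\varepsilon^2)-(\varepsilon-\mu)^2 .$$

If $v\le\frac12$, then $0\le\varepsilon\le\mu\le1$. The square bracket is affine in $\varepsilon$, and it is nonnegative at $\varepsilon=0$ and at $\varepsilon=\mu$. So (2.8) holds.

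If $v>\frac12$, then $\psi(v)=v-(\varepsilon-\mu)^2/(4v)$, whence
$$4s\big(\Theta(\Phi_0)-\psi(v)\big)=\mu^2(1-2\varepsilon+3\varepsilon^2)+\varepsilon\mu(\varepsilon-\mu)^2/v .$$
This is nonnegative for $\mu\ge0$. For $\mu<0$ we use $0\le\varepsilon-\mu\le v$ and $-\mu\le rv$ to bound it below by
$$\mu^2(1-3\varepsilon+3\varepsilon^2)+\varepsilon^2\mu\ge-rv\varepsilon^2 .$$
Also $s\ge v(1-r\varepsilon)\ge\frac34v$. Hence $\Theta(\Phi_0)-\psi(v)\ge-r\varepsilon^2/3$, which implies (2.8).

*Step 5: proof of (2.3).* Now $y=1-v$ is admissible in (2.7). The right side of (2.7) increases with $\Phi$, so we may replace $\Phi$ by $\Phi_0$. With $K=\Phi_0-vr=yv+\varepsilon^2/2$ it becomes
$$\frac xy\Big(K-\frac{(K-\Phi_0/2)_+^2}{K}\Big).$$
Since $\varepsilon\le v$ and $y\le\frac12\le v$,
$$K-\frac{\Phi_0}2=-v\big(v-\tfrac12\big)+\frac{v\varepsilon}2+\frac{\varepsilon^2}4\le\varepsilon\Big(\frac y2+\frac\varepsilon4\Big),\qquad\Big(\frac y2+\frac\varepsilon4\Big)^2\le\frac{y^2}2+\frac{\varepsilon^2}8\le\frac K2 .$$
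The bound is thus at least $(x/y)(K-\varepsilon^2/2)=xv$. ∎

*The lower bounds in Theorem 1.* Let $p\in\mathcal P_n$. Suppose that $EW_k\ge u_k$ with $0<u_k\le\frac12$ for $k<n$, and that $EW_n\ge v>0$. We show by induction on $n$ that
$$P(W_1\ge1,\dots,W_n\ge1)\ge u_1\cdots u_{n-1}\,\psi(v).\tag{2.9}$$
For $n=1$ the probability is $EW_1\ge\psi(v)$.

Let $n\ge2$; we may take $v\le1$. Substituting $\lambda z_n+(1-\lambda)z_{n-1}$ for $z_n$, with $0<\lambda\le1$, preserves $\mathcal P_n$. It thins $W_n$ and leaves the other $W_k$ unchanged. So we may assume that $EW_n=v$. By Lemma 1 the polynomial
$$q(z_0,\dots,z_{n-1})=\Phi^{-1}(\partial_np)(z_0,\dots,z_{n-1},\tfrac12z_{n-1})$$
belongs to $\mathcal P_{n-1}$. It is the generating function of $(\xi_0,\dots,\xi_{n-2},\,\xi_{n-1}+\xi_n-1)$ under the measure $Q$ with density $\phi/\Phi$. This vector has the same $W_1,\dots,W_{n-1}$ as the original one.

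By (2.1), $E_QW_k\ge u_k$ for $k<n-1$, while $E_QW_{n-1}=H/\Phi>0$. Now $\phi\le1$, and $\phi=0$ when $W_n=0$. The induction hypothesis therefore gives
$$P(W_1\ge1,\dots,W_n\ge1)\ge\Phi\,Q(W_1\ge1,\dots,W_{n-1}\ge1)\ge u_1\cdots u_{n-2}\,\Phi\,\psi(H/\Phi).$$
Applying (2.2) with $x=u_{n-1}$ proves (2.9). Applying (2.3) instead shows that $\psi(v)$ may be replaced by $v$ in (2.9) whenever $v\le\min(\frac23,1-u_{n-1})$.

For a standard sample and $0<u_k\le1$, put $t_0=0$, $t_k=k-u_k$ and $t_{N+1}=N$. Let $\xi_j$ count the $T_i$ in $(t_j,t_{j+1}]$. The generating function of these counts is a product of linear forms with nonnegative coefficients, so it lies in $\mathcal P_N$. Moreover $EW_k=u_k$ and $B_k(u_k)=\{W_k\ge1\}$. Hence (2.9) proves the inequality in (i).

If $N\ge2$, $u_k=k\delta$ and $(2N-1)\delta\le1$, then $u_{N-1}\le\frac12$ and $u_N\le\min(\frac23,1-u_{N-1})$. Hence $a_N(\beta)\ge N!\,\delta^N$, which is also clear for $N=1$.

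For the stratified sample the events $B_k(u_k)$ are independent, with probabilities $\min(u_k,1)$. This gives equality in both cases.

*The converse in (ii).* Let $(2N-1)\delta>1$, $u_j=j\delta$ and $t_j=j-u_j$. Let $k$ be the largest index below $N$ with $u_k<1$. For small $\eta>0$, modify the stratified sample by exchanging the intervals $(t_k,t_k+\eta)$ and $(k+1-\eta,k+1)$ between the supports of $T_k$ and $T_{k+1}$. The sample stays standard. The events $B_j(u_j)$ with $j<k$ are unchanged and remain independent of $B_k(u_k)\cap B_{k+1}(u_{k+1})$.

If $u_{k+1}\ge1$, the probability of this intersection falls from $u_k$ to $u_k-\eta(\beta-\eta)$. If $u_{k+1}<1$, then $k=N-1$ and $u_k+u_{k+1}>1$, and the probability becomes
$$u_k-(u_k-\eta)(1-u_{k+1}+\eta)=u_ku_{k+1}-\eta\,(u_k+u_{k+1}-1-\eta)<u_ku_{k+1}.\tag{2.10}$$
In both cases $a_N(\beta)<\prod_j\min(j\delta,1)\le N!\,\delta^N$. ∎

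## 3. PROOF OF THEOREM 2

For a standard sample and real $t$, put $Z(t)=S(t)-ES(t)$ and $V(t)=EZ(t)^2$. Note that $Z(k-u)<u$ implies $B_k(u)$. As in [8], we use the fourth moment bound
$$EZ^4\le3V^2+V\tag{3.1}$$
for a centred sum $Z$ of independent indicators with variance $V$. For a set $I$ of consecutive indices write $B_I(u)=\bigcap_{k\in I}B_k(u)$.

**LEMMA 5.** *We have $P(B_k(u))\ge\min(u,1)^2/16$. Moreover, let $L$ be a positive integer and $|I|\le L$. Then $P(B_I(u))\ge1/128$ if $u\ge53\sqrt L$, or if $V(k-u)\ge416^2L$ for some $k\in I$.*

PROOF. Write $Z=Z(t)$ and $V=V(t)$. If $V\ge1$, then (3.1) and Hölder's inequality give $E|Z|\ge\sqrt V/2$, so that $EZ^-\ge\sqrt V/4$. The Paley–Zygmund inequality for $Z^-$ yields
$$P(Z<0)\ge\tfrac1{16},\qquad P(Z<-\sqrt V/8)\ge\tfrac1{64}.$$
If $V<1$, Cantelli's inequality gives $P(Z<u)\ge u^2/(1+u^2)$. In all cases $P(Z<u)\ge\min(u,1)^2/16$, which proves the first assertion.

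By (3.1), an increment of $Z$ over an interval of length $2^i\ge1$ has fourth moment at most $4^{i+1}$. Choose $m$ with $L\le2^m<2L$. Decomposing into dyadic increments gives
$$\Big\|\max_{1\le j\le L}|Z(t+j)-Z(t)|\Big\|_4\le\sum_{i=0}^m\big(2^{m-i}4^{i+1}\big)^{1/4}\le13\sqrt L ,$$
and the same bound holds to the left of $t$. Hence, outside an event of probability at most $1/128$,
$$|Z(t+j)-Z(t)|\le52\sqrt L\qquad\text{for all integers }|j|\le L.$$
Take $t=k-u$ with $k\in I$. Intersect with $\{Z(t)<1\}$ in the first case and with $\{Z(t)<-\sqrt{V(t)}/8\}$ in the second. ∎

(i): We *concatenate* standard samples of sizes $N$ and $N'$ by taking them independent and adding $N$ to each member of the second. This shows that $w_{N+N'}(u)\le w_N(u)w_{N'}(u)$. By Fekete's lemma $\theta(u)$ exists, and
$$w_N(u)\ge e^{-N\theta(u)}\qquad\text{for all }N.\tag{3.2}$$
Clearly $\theta$ is nonincreasing. Lemmas 2 and 5 show that it is finite. Applied to blocks of length $\lfloor(u/53)^2\rfloor$, they also give $\theta(u)\le Cu^{-2}$ for $u\ge53$.

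Next take an i.i.d. sample of size $N=\lceil u^2\rceil$. By Smirnov's limit theorem (see [6]), $P(\sqrt N\sup(\mathbb F_N-\bar F_N)\le1)\to1-e^{-2}$. Thus (3.2) gives $\theta(u)\ge cu^{-2}$ for large $u$. By monotonicity $\theta$ is positive, and both bounds extend to all $u\ge1$.

Theorem 1(i) gives $\theta(u)=\log(1/u)$ for $u\le\frac12$. For $\frac12<u<1$ the exchange leading to (2.10) gives $w_2(u)<u^2$, so $\theta(u)>\log(1/u)$ by (3.2). For $u\ge1$ this strict inequality follows from positivity. In particular $1<\kappa<\infty$.

The next lemma extends (3.2) to a window inside an arbitrarily large sample.

**LEMMA 6.** *For each $u>0$ there is $\gamma(u)>0$ such that $P(B_I(u))\ge\gamma(u)e^{-|I|\theta(u)}$ for every standard sample and every set $I$ of consecutive indices.*

PROOF. Choose an integer $L$ with $e^{-L\theta(u)}\le1/128$, and put $M=416^2L$. Indices $k\le u$ may be dropped, since for them $P(B_k(u))=1$.

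As long as $|I|\ge L$ and an endpoint $k$ of $I$ has $V(k-u)\ge M$, remove $L$ indices at that end. By Lemmas 2 and 5, the assertion for the shortened set implies the assertion for the original one, with the same $\gamma(u)$. If fewer than $L$ indices remain, these lemmas finish the proof. So we may assume that $I=\{k_1,\dots,k_2\}$, and that $s=k_1-u$ and $t=k_2-u$ satisfy $V(s)<M$ and $V(t)<M$.

Call $T_i$ *left* if $P(T_i>s)\le\frac14$, *right* if $P(T_i\le t)\le\frac14$, and *middle* otherwise. The middle rv's put total mass at most $4M$ on $[0,s]$, at most $4M$ on $(t,N]$, and at most $|I|$ in between. Their number is thus at most $|I|+8M$.

The left rv's put total mass at most $4M/3$ on $(s,N]$. They can therefore be divided into at most $6M+1$ groups, each putting mass at most $\frac12$ there. Replace each group by a single rv whose law on $(s,N]$ is the sum of the laws of its members, with the remaining mass uniform on $(0,s]$.

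Compare the configuration of points in $(s,N]$ produced by a group with that produced by its replacement. By the union bound, the empty configuration is at least as likely for the group. Any set of one-point configurations is at least half as likely for the group, since all other members stay in $[0,s]$ with probability at least $\frac12$. So the law of the first configuration is at least $\frac12$ times that of the second.

Treat the right rv's in the same way, with $[0,t]$ in place of $(s,N]$, and take all the new rv's independent. Let $g\le12M+2$ be the total number of groups, and let $\ell$ be the decrease in the number of left rv's. The new sample has size $N'\le|I|+8M+g$. Its counting function $S'$ satisfies $ES'(y)=y-\ell$ for $s\le y\le t$, and
$$P(B_I(u))\ge2^{-g}\,P\big(S'(k-u)\le k-\ell-1\text{ for }k\in I\big).$$
Here $k-\ell\ge u>0$. After the new sample is standardized, the $k$-th event on the right is a.s. its event $B_{k-\ell}(u)$, or is certain if $k-\ell>N'$. By (3.2),
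$$P(B_I(u))\ge2^{-g}w_{N'}(u)\ge2^{-g}e^{-(|I|+8M+g)\theta(u)}.\qquad∎$$

(ii): Put $E_k=B_k(k\delta)$ in case (a) and $E_k=B_{N-k}(k\delta)$ in case (b). Let $E_k$ be the certain event when $k$ is outside the range in (1.1) or (1.2). It suffices to bound $P(\bigcap E_k)$ from below, and by Lemma 2 we may treat different ranges of $k$ separately.

For $y>0$, Lemma 5 gives
$$-\log P\Big(\bigcap_{k\delta<y}E_k\Big)\le\frac1\delta\int_0^y\log\frac{16}{\min(u,1)^2}\,du .\tag{3.3}$$

For large $k$ we follow [8]. The count that defines $E_k$ has variance at most $2k$, so (3.1) gives $P(E_k^c)\le14k^{-2}\delta^{-4}$. Hence the $E_k$ with $k>\lceil28\delta^{-4}\rceil$ all occur with probability at least $\frac12$.

Let $y\ge53$, and split the remaining indices into the ranges $2^jy\le k\delta<2^{j+1}y$, $j\ge0$. There are at most $C\log(2/\delta)$ such ranges. The $j$-th consists of at most $1+C/(2^jy\delta)$ blocks of length at most $\lfloor(2^jy/53)^2\rfloor$. Applying Lemma 5 to each block, with $u=2^jy$, we obtain
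$$-\log P\Big(\bigcap_{k\delta\ge y}E_k\Big)\le\frac C{y\delta}+C\log\frac2\delta .\tag{3.4}$$
Taking $y=53$ in (3.3) and (3.4) proves (ii).

(iii): Let $p_N$ stand for either $a_N(\beta)$ or $b_N(\beta)$, and fix $\eta\in(0,1)$.

For the lower bound on $p_N$, choose an integer $J$ with $\tau<J\eta\le\tau+\eta$ if $\tau<\infty$, and with $J\eta\ge53$ otherwise. Use (3.3) for $k\delta<\eta$. For $1\le j<J$, apply Lemma 6 with $u=j\eta$ to the range $j\eta\le k\delta<(j+1)\eta$. The indices with $k\delta\ge J\eta$ are eventually absent if $\tau<\infty$, and are covered by (3.4) otherwise. Since $\theta$ is nonincreasing, $\eta\sum_{j<J}\theta(j\eta)\le\int_0^\tau\theta$. Letting $J\to\infty$ when $\tau=\infty$, we find
$$\limsup\,(-\delta\log p_N)\le\int_0^\eta\log\frac{16}{u^2}\,du+\int_0^\tau\theta(u)\,du .\tag{3.5}$$

For the upper bound on $p_N$, choose $J$ with $J\eta<\tau$, and put $m=\lfloor\beta\eta/\delta\rfloor$. Eventually $Jm<N$. Take $J$ standard samples of size $m$, the $j$-th nearly attaining $w_m(j\eta)$.

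In case (a), concatenate them in this order and append an arbitrary standard sample to reach size $N$. In case (b), concatenate an arbitrary standard sample, the $J$ samples in reverse order, and one final rv. In both cases, the events of (1.1) or (1.2) that concern the $j$-th sample have argument at most $j\eta$. Thus $p_N\le\prod_{j\le J}w_m(j\eta)$, and
$$\liminf\,(-\delta\log p_N)\ge\eta\sum_{j=1}^J\theta(j\eta).\tag{3.6}$$
Letting $\eta\to0$ and $J\eta\to\tau$, we obtain (iii) from (3.5) and (3.6).

(iv): The proof of (3.5) for $\tau=\infty$ places no condition on $N$, so it applies to $\inf_Np_N$. The opposite inequality follows from (iii) with $N=\lceil\delta^{-2}\rceil$. ∎
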